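# Wasserstein Propagation in Every Dimension: A Polynomial-Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein propagation extends probability distributions from the labeled vertices of a graph by minimizing a sum of squared transportation distances. On the real line, inverse CDFs reduce it to linear solves. In arbitrary dimension it is NP-hard, and approximation schemes have been available only for star graphs. We give a deterministic polynomial-time $(1+\varepsilon)$-approximation for finitely supported labels on every weighted graph and in every dimension. The algorithm minimizes a convex sum of distances between one-dimensional inverse CDFs. Its variables are histograms over polynomially many bins, which depend only on $\varepsilon$ and on the locations of the atoms. We also show that the degree of this polynomial must grow as $\varepsilon\to0$.

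## 1. Introduction

Many labels in semi-supervised learning are distributions over a high-dimensional space. A document, for example, can be described by a weighted cloud of word vectors. Solomon et al. (2014) propagate distributions along a graph by minimizing a Dirichlet energy built from the two-Wasserstein distance. Their main result (Proposition 2) solves this problem for distributions on $\mathbb R$, by extending each quantile harmonically. For other domains they give a linear program over a discretization, and they ask whether its size can be reduced. On a grid in $\mathbb R^d$, that size is exponential in $d$.

The quantile argument does not carry over to $d\ge2$, where optimal couplings around a cycle need not be compatible. Lavenant (2019) studies this obstruction in the continuum. Algorithmic progress has centered on barycenters, that is, on star graphs with one unlabeled vertex. Barycenters can be computed exactly in fixed dimension but are NP-hard in general (Altschuler & Boix-Adserà, 2021; 2022). Borgwardt (2022) gives a 2-approximation, and Izzo et al. (2021) reduce the dimension to logarithmic size. The closest result to ours is the approximation scheme of Wang & Xie (2025), which supports the barycenter on averages of a few input atoms. For general graphs with $d$ part of the input, we know of no published polynomial-time algorithm with any constant ratio.

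This paper removes the restriction to the line at the cost of a factor $1+\varepsilon$. For labels with $N$ distinct atoms, the running time is $N^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ times a polynomial in the input length. There is no additive error, and no assumption on cycles, edge weights, masses, or the spacing of the atoms. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the dependence on $1/\varepsilon$ cannot be made polynomial.

The main idea is to use overlapping boxes as histogram bins. Mixtures of such boxes can imitate arbitrarily small motions at almost the correct quadratic cost, which no fixed finite set of points can do. Their product structure then lets us measure this cost by inverse CDFs.

**Overview.** We state the theorem and explain why point bins fail (§2). We then construct and analyze the convex program (§3), remove its dependence on the dimension (§4), and solve it (§5). Lower bounds follow in §6.

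## 2. Preliminaries and Motivation

### 2.1. Propagation on Graphs

Let $G=(V,E)$ be a finite connected graph with weights $\omega_e>0$. Each vertex $v$ in a nonempty set $V_0\subseteq V$ carries a probability distribution $\mu_v$ supported in $Y=\{y_1,\dots,y_N\}\subset\mathbb R^d$, where $N\ge2$. A map $v\mapsto\rho_v$ into distributions on $\mathbb R^d$ with finite second moment is *admissible* if $\rho_v=\mu_v$ on $V_0$. Put

$$\mathcal E_D[\rho]=\sum_{e=(v,w)\in E}\omega_e\,\mathcal W_2^2(\rho_v,\rho_w),\qquad \mathcal E^*=\inf_{\rho\text{ admissible}}\mathcal E_D[\rho].$$

Here $\mathcal W_2^2(\alpha,\beta)$ is the minimum of $\int|x-x'|^2\,d\pi$ over couplings $\pi$ of $\alpha$ and $\beta$. We use this definition for any two finite measures of equal mass. It is jointly convex and positively homogeneous in $(\alpha,\beta)$. For probability distributions on $\mathbb R$ with CDFs $F_\alpha,F_\beta$,

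$$\mathcal W_2^2(\alpha,\beta)=\int_0^1\big(F_\alpha^{-1}(s)-F_\beta^{-1}(s)\big)^2ds \tag{1}$$

(Villani, 2003, Theorem 2.18).

We also need a bound along linear mixtures. Let $\alpha,\beta$ be compactly supported distributions on $\mathbb R$. Let $\nu_\theta=(1-\theta)\alpha+\theta\beta$, and let $f_\theta$ be the density of the absolutely continuous part of $\nu_\theta$. For $\theta_0\le\theta_1$, and with $0/0=0$,

$$\mathcal W_2(\nu_{\theta_0},\nu_{\theta_1})\le\int_{\theta_0}^{\theta_1}\left(\int_{\mathbb R}\frac{(F_\alpha-F_\beta)^2}{f_\theta}\,dx\right)^{1/2}d\theta. \tag{2}$$

Indeed, when the right side is finite, $\nu_\theta$ solves the continuity equation with velocity $(F_\alpha-F_\beta)/f_\theta$, taken to be zero on the singular part. The $\mathcal W_2$ length of a weakly continuous solution is at most the time integral of the $L^2(\nu_\theta)$ norm of its velocity (Ambrosio et al., 2008, Theorem 8.3.1).

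Finally, by the theorem of Kirszbraun (1934), a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

### 2.2. Choosing the Bins

The usual discretization confines every $\rho_v$ to a finite set $\Gamma$. Let $h$ be the smallest distance between points of $\Gamma$. Consider a path with $n$ edges of weight one, whose ends carry Dirac labels at distance one. Then $\mathcal E^*=1/n$. On $\Gamma$, however, $|x-x'|^2\ge h|x-x'|$. Each edge therefore costs at least $h$ times the displacement of the mean, and the total energy is at least $h$.

Thus no finite set chosen from $Y$ and $\varepsilon$ alone gives a bounded ratio on all graphs. This includes the sets of averages used for barycenters. One could refine a grid as the graph grows, but a grid of spacing $1/n$ has superpolynomial size even in dimension $\log N$. Diffuse bins avoid both difficulties.

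**Theorem 1.** *There is an absolute constant $c$ such that the following holds. Let $0<\varepsilon\le1/2$ and*

$$M=N^3\,(1/\varepsilon)^{\,c\min\{d,\ \varepsilon^{-2}\log N\}}.$$

*(a) There is a family of at most $M$ probability distributions on $\operatorname{conv}Y$, called bins, that depends only on $Y$ and $\varepsilon$ and has the following property. For every $G$, $\omega$, $V_0$, and all labels supported in $Y$, some admissible $\rho$ whose values are mixtures of bins satisfies $\mathcal E_D[\rho]\le(1+\varepsilon)\mathcal E^*$.*

*(b) For rational input, a deterministic algorithm computes the mixture weights of such a map $\rho$, and a number $\Lambda$ with*

$$\mathcal E^*\le\mathcal E_D[\rho]\le\Lambda\le(1+\varepsilon)\mathcal E^*,$$

*in time polynomial in $M$ and the binary length of the input. Each bin is the image of the uniform distribution on an explicit box under one fixed 1-Lipschitz map. This map can be evaluated exactly at rational points in polynomial time.*

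The last assertion means that the propagated distributions can be sampled efficiently. The proof occupies §§3–5.

## 3. Box Propagation

Set $\eta=1/\lceil100/\varepsilon\rceil$. In this section the atoms are represented by distinct points $Z=\{z_1,\dots,z_N\}\subset\mathbb R^k$. The reader may take $Z=Y$ until §4. Superscripts denote coordinates.

**Scales.** Let $D$ range over the distances between distinct points of $Z$, and set

$$\mathcal I=\bigcup_D\,[\eta D,\ D/\eta].$$

Let $r_1<\dots<r_J$ be the numbers $2^m$, $m\in\mathbb Z$, that lie in $\bigcup_D[\eta D/2,\ 2D/\eta]$. Put $r_0=0$ and $r_{J+1}=\infty$. Each $D$ contributes at most $3+2\log_2(1/\eta)\le1/\eta$ of these numbers, so $J+1\le N^2/\eta$. The two consecutive powers of two enclosing a point of $\mathcal I$ are both listed. Hence

$$r\in\mathcal I\cap[r_j,r_{j+1})\quad\Longrightarrow\quad j\ge1\ \text{ and }\ r<2r_j. \tag{3}$$

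**Boxes.** Define

$$L=\eta^{-2},\qquad \sigma_j=\eta r_j/\lceil\sqrt k\,\rceil,\qquad h_j=\sigma_j/L.$$

For $1\le j\le J$, the intervals of *level* $j$ are

$$I_{j,a}=[(a-L)h_j,\ (a+L)h_j],\qquad a\in\mathbb Z.$$

They have length $2\sigma_j$, and consecutive ones overlap almost entirely. The intervals of level $0$ are single points.

Choose $z\in Z$, an index $0\le j\le J$, levels $j_1,\dots,j_k\in\{j,\min(j+1,J)\}$, and $u\in\mathbb Z^k$ with $\|u\|_1\le9k\eta^{-3}$. These determine a box $Q=Q^1\times\dots\times Q^k$ by

$$Q^i=\begin{cases}I_{j_i,\ \lfloor z^i/h_{j_i}\rfloor+u^i}&\text{if }j_i\ge1,\\ \{z^i\}&\text{if }j_i=0.\end{cases}$$

Let $\mathcal Q$ be the set of all such boxes. It contains the singletons $\{z_n\}$. For an integer $R$, the number of $u\in\mathbb Z^k$ with $\|u\|_1\le R$ is at most $2^k\binom{R+k}{k}\le(2e(1+R/k))^k$. Therefore

$$|\mathcal Q|\le N(J+1)\,(40e\,\eta^{-3})^k\le N^3\eta^{-6k}. \tag{4}$$

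It is essential that the base of this exponential does not depend on $k$.

Write $U(I)$ for the uniform distribution on an interval $I$, which is a Dirac mass if $I$ is a point. Put $U(Q)=\bigotimes_iU(Q^i)$. A probability vector $p$ on $\mathcal Q$ represents the mixture $U[p]=\sum_Qp(Q)U(Q)$.

**Cost.** We transport mass one coordinate at a time, as Auricchio et al. (2018) do for histograms on a grid. For a pair of boxes, record the sides that stay fixed during step $i$:

$$\phi_i(Q,\tilde Q)=(\tilde Q^1,\dots,\tilde Q^{i-1},Q^{i+1},\dots,Q^k).$$

For a probability vector $\gamma$ on $\mathcal Q\times\mathcal Q$ and each value $b$ of $\phi_i$, set

$$\alpha_{i,b}=\sum_{\phi_i(Q,\tilde Q)=b}\gamma(Q,\tilde Q)\,U(Q^i),\qquad \beta_{i,b}=\sum_{\phi_i(Q,\tilde Q)=b}\gamma(Q,\tilde Q)\,U(\tilde Q^i).$$

These are measures of equal mass on $\mathbb R$. Define

$$\mathcal C(\gamma)=\sum_{i=1}^k\sum_b\mathcal W_2^2(\alpha_{i,b},\beta_{i,b}).$$

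There are at most $k|\mathcal Q|^2$ terms, and after normalization each is given by (1). We arrive at the following finite problem.

> BOX PROPAGATION
>
> Minimize $\sum_e\omega_e\,\mathcal C(\gamma_e)$ over probability vectors $p_v$ on $\mathcal Q$ and, for each edge $e=(v,w)$, couplings $\gamma_e$ of $p_v$ and $p_w$, subject to $p_v(\{z_n\})=\mu_v(\{y_n\})$ for all $v\in V_0$ and all $n$.

### 3.1. Theoretical Properties of the Cost

The cost never underestimates the squared Wasserstein distance, and it has a simple form on products.

**Proposition 1.** *The function $\mathcal C$ is convex and continuous. Moreover:*

*(i) If $\gamma$ couples $p$ and $q$, then $\mathcal W_2^2(U[p],U[q])\le\mathcal C(\gamma)$.*

*(ii) Let $p^i,q^i$ be finitely supported probability vectors on intervals whose products $p=\bigotimes_ip^i$ and $q=\bigotimes_iq^i$ are supported in $\mathcal Q$. Then*

$$\mathcal C(p\otimes q)=\sum_i\mathcal W_2^2(U[p^i],U[q^i]).$$

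*Proof.* The measures $\alpha_{i,b},\beta_{i,b}$ depend linearly on $\gamma$ and are supported in a fixed compact interval. This gives convexity and continuity.

For (i), let

$$\nu_i=\sum_{Q,\tilde Q}\gamma(Q,\tilde Q)\,U(\tilde Q^1\times\dots\times\tilde Q^i\times Q^{i+1}\times\dots\times Q^k).$$

Then $\nu_0=U[p]$ and $\nu_k=U[q]$. Writing coordinate $i$ last, we have

$$\nu_{i-1}=\sum_bU(b)\otimes\alpha_{i,b},\qquad \nu_i=\sum_bU(b)\otimes\beta_{i,b}.$$

Couple each $\alpha_{i,b}$ optimally with $\beta_{i,b}$, and leave the other coordinates unchanged. This couples $\nu_{i-1}$ with $\nu_i$ at cost $\sum_b\mathcal W_2^2(\alpha_{i,b},\beta_{i,b})$.

Glue these couplings into a Markov chain $X_0,\dots,X_k$. Its $i$th increment is parallel to the $i$th axis, so $|X_k-X_0|^2=\sum_i|X_i-X_{i-1}|^2$. Taking expectations proves (i).

For (ii), the $2k$ sides of $(Q,\tilde Q)$ are independent under $p\otimes q$. If $m_b$ is the probability that $\phi_i=b$, then $\alpha_{i,b}=m_bU[p^i]$ and $\beta_{i,b}=m_bU[q^i]$. Now use homogeneity and $\sum_bm_b=1$. □

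### 3.2. Encoding Points as Histograms

Next we represent each point of $\mathbb R^k$ by a product histogram, at almost no increase in cost. The resolution will be proportional to the distance from $Z$. This principle goes back to Whitney (1934). It also underlies the random partitions and projections of Lee & Naor (2005) and Ambrosio & Puglisi (2020), which control $\mathcal W_1$. Here we need control of $\mathcal W_2$ with a constant close to one, using finitely many bins. The encoding is used only in the analysis.

We begin on the line. To shorten formulas, we use the same symbol for a probability vector on intervals and for the mixture it represents.

**Proposition 2.** *There are probability vectors $\kappa(t,r)$ on intervals, for $t\in\mathbb R$ and $r\ge0$, such that $\kappa(t,0)$ is the unit mass on $\{t\}$ and*

$$\mathcal W_2\big(\kappa(t,r),\kappa(t',r')\big)\le(1+3\eta)|t-t'|+\frac{8\eta}{\sqrt k}\,|r-r'|. \tag{5}$$

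*For $r\in[r_j,r_{j+1})$, only levels $j'\in\{j,\min(j+1,J)\}$ occur in $\kappa(t,r)$. An interval that occurs is $\{t\}$ if $j'=0$, and otherwise is some $I_{j',a}$ with $|a-t/h_{j'}|\le1$.*

*Proof.* We first move $t$ at a fixed level $j\ge1$. Write $h=h_j$, and apply (2) to $\alpha=U(I_{j,a})$ and $\beta=U(I_{j,a+1})$. The difference $F_\alpha-F_\beta$ lies in $[0,1/(2L)]$ and vanishes outside the two intervals. The density $f_\theta$ equals $1/(2Lh)$ on their overlap, which has length $(2L-1)h$. On the two end pieces, each of length $h$, it equals $(1-\theta)/(2Lh)$ and $\theta/(2Lh)$. Thus

$$\int\frac{(F_\alpha-F_\beta)^2}{f_\theta}\,dx\le\frac{h^2}{2L}\left(2L-1+\frac1{\theta(1-\theta)}\right)\le h^2\,\psi'(\theta)^2,$$

where

$$\psi(\theta)=\int_0^\theta\left(1+\frac{\eta}{\sqrt{2\tau(1-\tau)}}\right)d\tau,\qquad \psi(1)=1+\frac{\pi\eta}{\sqrt2}\le1+3\eta.$$

For $t=(a+\xi)h$ with $a\in\mathbb Z$ and $\xi\in[0,1]$, define

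$$\kappa_j(t)=(1-\theta)\,U(I_{j,a})+\theta\,U(I_{j,a+1}),\qquad\theta=\psi^{-1}(\xi\,\psi(1)).$$

The definitions agree at grid points. By (2), $\kappa_j$ is $(1+3\eta)$-Lipschitz on each grid cell, and hence on $\mathbb R$. The same bound holds for $\kappa_0(t)=\delta_t$.

We now change the level at fixed $t$. For $0\le j<J$, take $\alpha=\kappa_j(t)$ and $\beta=\kappa_{j+1}(t)$. Write $h=h_{j+1}$ and $\sigma=\sigma_{j+1}$, and let $f$ be the density of $\beta$.

The two intervals defining $\beta$ overlap on an interval containing $[t-(L-1)h,\ t+(L-1)h]$, and $f=1/(2\sigma)$ on this overlap. The support of $\alpha$ lies within distance $(L+1)h_j\le(L+1)h/2\le(L-1)h$ of $t$, so it lies in the overlap. We claim that

$$|F_\alpha-F_\beta|\le2\sigma f\quad\text{almost everywhere.}$$

On the overlap the right side equals $1$. On each end piece $f$ is constant, and the left side is at most the $\beta$-mass $hf$ of that piece. Elsewhere both sides vanish. This proves the claim.

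Since $f_\theta\ge\theta f$, the inner integral in (2) is at most $4\sigma^2/\theta$. As in Peyre (2018), integration gives

$$\mathcal W_2(\nu_{\theta_0},\nu_{\theta_1})\le4\sigma_{j+1}\big|\sqrt{\theta_1}-\sqrt{\theta_0}\big|. \tag{6}$$

For $r\in[r_j,r_{j+1}]$ with $j<J$, set

$$\kappa(t,r)=(1-\theta)\,\kappa_j(t)+\theta\,\kappa_{j+1}(t),\qquad\theta=\left(\frac{r-r_j}{r_{j+1}-r_j}\right)^2.$$

For $r\ge r_J$, set $\kappa(t,r)=\kappa_J(t)$. Joint convexity of $\mathcal W_2^2$ preserves the Lipschitz constant $1+3\eta$ in $t$. By (6) and $r_{j+1}-r_j\ge r_{j+1}/2$, the Lipschitz constant in $r$ is at most $8\sigma_{j+1}/r_{j+1}\le8\eta/\sqrt k$. This proves (5). The other assertions hold by construction. □

The next proposition lets us skip the scales outside $\mathcal I$. It is the reason that (4) need not depend on the spacing of the atoms. Write $r(x)=\operatorname{dist}(x,Z)$, which is a 1-Lipschitz function.

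**Proposition 3.** *There is a $(1-4\eta)^{-1}$-Lipschitz map $g:\mathbb R^k\to\mathbb R^k$ that fixes $Z$ pointwise and satisfies $g(x)\in Z$ whenever $r(x)\notin\mathcal I$.*

*Proof.* Call the components of $[0,\infty)\setminus\mathcal I$ *gaps*. For a gap with endpoints $a<b\le\infty$, every distance in $Z$ is either at most $\eta a$ or at least $b/\eta$. Since $2\eta a<b/\eta$, the relation $|z-z'|\le\eta a$ is an equivalence relation on $Z$. For each gap, choose one representative of each class.

If $r(x)$ lies in this gap, choose a point of $Z$ nearest to $x$, and let $g(x)$ be its representative. Then

$$|x-g(x)|\le r(x)+\eta a\le2r(x).$$

The gap containing $0$ has singleton classes, so $g$ fixes $Z$.

Let $r(x')\le r(x)$ both lie in gaps, and let $a<b$ be the endpoints of the gap containing $r(x)$. Suppose that $D=|g(x)-g(x')|>0$. There are two cases.

If $D\ge b/\eta$, then $r(x)\le\eta D$. Hence $|x-x'|\ge D-4r(x)\ge(1-4\eta)D$.

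If $D\le\eta a$, then $g(x)$ and $g(x')$ are distinct members of one class for this gap. They cannot both be its representative, so $r(x')$ lies in a lower gap. As $a$ is the right endpoint of one of the intervals defining $\mathcal I$, we have $[\eta^2a,a]\subseteq\mathcal I$. Hence

$$|x-x'|\ge r(x)-r(x')\ge(1-\eta^2)a\ge D.$$

So $g$ has the stated Lipschitz constant on $\{x:r(x)\notin\mathcal I\}$. Kirszbraun's theorem extends it to $\mathbb R^k$. □

**Proposition 4.** *There is a Borel map $P$ from $\mathbb R^k$ to probability vectors on $\mathcal Q$ such that $P(z_n)$ is the unit mass on $\{z_n\}$ and*

$$\mathcal C\big(P(x)\otimes P(x')\big)\le(1+16\eta)^2\,|x-x'|^2\qquad\text{for all }x,x'.$$

*Proof.* Define

$$P(x)=\bigotimes_{i=1}^k\kappa\big(g^i(x),r(x)\big).$$

The weight of each box is a Borel function of $x$, and $P(z_n)$ is as claimed.

We check that only boxes of $\mathcal Q$ occur. Let $r(x)\in[r_j,r_{j+1})$. For any $z\in Z$, Proposition 2 shows that an $i$th side of level $j'\ge1$ has index $\lfloor z^i/h_{j'}\rfloor+u^i$ with

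$$|u^i|\le|g^i(x)-z^i|/h_{j'}+2.$$

If $r(x)\notin\mathcal I$, take $z=g(x)$. Then $\|u\|_1\le2k$, and every side of level $0$ equals $\{z^i\}$.

If $r(x)\in\mathcal I$, take $z$ nearest to $x$. By (3), no side has level $0$, and $|g(x)-z|\le2r(x)\le4r_j$. Using $h_{j'}\ge h_j$ and $\lceil\sqrt k\,\rceil\le2\sqrt k$, we obtain

$$\|u\|_1\le4\sqrt k\,r_j/h_j+2k\le8k\eta^{-3}+2k\le9k\eta^{-3}.$$

In both cases the box lies in $\mathcal Q$.

Finally, Proposition 1(ii), inequality (5), and the triangle inequality in $\mathbb R^k$ give

$$\mathcal C\big(P(x)\otimes P(x')\big)^{1/2}\le(1+3\eta)\,|g(x)-g(x')|+8\eta\,|r(x)-r(x')|.$$

The right side is at most $\big(\tfrac{1+3\eta}{1-4\eta}+8\eta\big)|x-x'|\le(1+16\eta)|x-x'|$, because $\eta\le1/100$. □

## 4. Generalization to High Dimension

The bound (4) is polynomial in $N$ when $k=O(\log N)$. We reach this dimension by combining a Johnson–Lindenstrauss embedding with Lipschitz extension, a pairing used for clustering by Makarychev et al. (2019).

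By Johnson & Lindenstrauss (1984), there are points $z_n\in\mathbb R^k$, with $k=O(\eta^{-2}\log N)$, such that

$$|y_m-y_n|\le|z_m-z_n|\le(1+\eta)|y_m-y_n|\qquad\text{for all }m,n. \tag{7}$$

For rational $Y$, rational points $z_n$ can be found deterministically in time polynomial in the input length and $1/\eta$ (Engebretsen et al., 2002). If $d\le k$, we use $Z=Y$ and $k=d$ instead. Since $1/\eta\le101/\varepsilon\le\varepsilon^{-8}$, inequality (4) gives $|\mathcal Q|\le M$ for a suitable absolute constant $c$.

To return to $\mathbb R^d$ we need an extension that can be evaluated. The following is a finite form of the constructive Kirszbraun theorem (see Bauschke & Wang, 2010). We include its short proof.

**Proposition 5.** *There is a 1-Lipschitz map $T:\mathbb R^k\to\operatorname{conv}Y$ with $T(z_n)=y_n$ for all $n$. Its value at any point is given by a convex quadratic program in $N$ variables.*

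*Proof.* For a probability vector $\lambda\in\mathbb R^N$, put $\bar y=\sum_n\lambda_ny_n$ and $\bar z=\sum_n\lambda_nz_n$. Minimize over $\lambda$ the convex quadratic

$$H_x(\lambda)=|\bar y|^2+|\bar z|^2-4\langle x,\bar z\rangle+2|x|^2+\sum_n\lambda_n\big(|z_n|^2-|y_n|^2\big).$$

Let $\lambda,\lambda'$ be minimizers for $x,x'$. Adding their first-order optimality inequalities gives

$$|\bar y-\bar y'|^2\le2\langle x-x',\bar z-\bar z'\rangle-|\bar z-\bar z'|^2\le|x-x'|^2.$$

So $T(x)=\bar y$ does not depend on the choice of minimizer, and $T$ is 1-Lipschitz. Expanding the squares shows that

$$H_x(\lambda)=2|x-\bar z|^2+\tfrac12\sum_{m,n}\lambda_m\lambda_n\big(|z_m-z_n|^2-|y_m-y_n|^2\big).$$

This is nonnegative by (7). It vanishes when $x=z_n$ and $\lambda$ is the $n$th unit vector, so $T(z_n)=y_n$. □

The bins of Theorem 1 are the distributions $T_\#U(Q)$ for $Q\in\mathcal Q$. We can now compare the two propagation problems edge by edge.

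**Proposition 6.**

*(i) If $(p,\gamma)$ is feasible for box propagation, then $\rho_v=T_\#U[p_v]$ is admissible, and $\mathcal W_2^2(\rho_v,\rho_w)\le\mathcal C(\gamma_e)$ on every edge $e=(v,w)$.*

*(ii) If $\rho$ is admissible, then some feasible $(p,\gamma)$ satisfies $\mathcal C(\gamma_e)\le(1+\varepsilon/2)\,\mathcal W_2^2(\rho_v,\rho_w)$ on every edge.*

*Proof.* For (i), the labels are matched because $T(z_n)=y_n$. A 1-Lipschitz pushforward does not increase $\mathcal W_2$, so Proposition 1(i) gives the bound.

For (ii), use (7) and Kirszbraun's theorem to extend $y_n\mapsto z_n$ to a $(1+\eta)$-Lipschitz map $S:\mathbb R^d\to\mathbb R^k$. Let $\pi_e$ be an optimal coupling of $\rho_v$ and $\rho_w$, and set

$$p_v=\int P(S(x))\,d\rho_v(x),\qquad\gamma_e=\int P(S(x))\otimes P(S(x'))\,d\pi_e(x,x').$$

Then $\gamma_e$ has marginals $p_v$ and $p_w$. No compatibility between the couplings on different edges is required. The label constraints hold because $P(S(y_n))$ is the unit mass on $\{z_n\}$. By Jensen's inequality and Proposition 4,

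$$\mathcal C(\gamma_e)\le(1+16\eta)^2(1+\eta)^2\,\mathcal W_2^2(\rho_v,\rho_w)\le(1+40\eta)\,\mathcal W_2^2(\rho_v,\rho_w).$$

Finally, $40\eta\le\varepsilon/2$. □

Box propagation minimizes a continuous function on a compact polytope, so it attains its minimum $\Lambda^*$. Proposition 6 gives

$$\mathcal E^*\le\Lambda^*\le(1+\varepsilon/2)\,\mathcal E^*. \tag{8}$$

Applying Proposition 6(i) to a minimizer proves Theorem 1(a).

### 4.1. Application to Smoothing

Suppose every vertex has a finitely supported observation $\mu_v$, and we wish to minimize

$$\mathcal E_D[\rho]+\sum_v\lambda_v\,\mathcal W_2^2(\rho_v,\mu_v),\qquad\lambda_v>0.$$

For constant $\lambda_v$, this is one implicit step of the diffusion in Solomon et al. (2014, §3.2), now posed in $\mathbb R^d$. Attach to each $v$ a leaf labeled $\mu_v$, by an edge of weight $\lambda_v$. The objective becomes a propagation energy, so Theorem 1 approximates it as well.

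## 5. Algorithm Details

We now prove Theorem 1(b). In this section, "poly" denotes a polynomial in $M$ and the input length.

If all labels coincide, we return the constant map and $\Lambda=0$. Otherwise two labels $\mu_v,\mu_w$ differ in their mass at some $y\in Y$. The triangle and Cauchy–Schwarz inequalities along a path from $v$ to $w$ give

$$\mathcal E^*\ge\frac{\min_e\omega_e}{|V|}\,\big|\mu_v(\{y\})-\mu_w(\{y\})\big|\,\min_{m\ne n}|y_m-y_n|^2=:E_0.$$

The number $E_0$ is computable, and $E_0\ge2^{-\mathrm{poly}}$. By (8) and Proposition 6(i), it suffices to find a feasible point whose objective value $\Lambda$ is at most $\Lambda^*+\varepsilon E_0/2$.

We compute $Z$, find the radii $r_j$ by comparing squared distances with powers of four, and enumerate $\mathcal Q$. All endpoints are rationals of polynomial length. The program has $O(|E|M^2)$ variables.

For rational $\gamma$, the inverse CDFs of the normalized nonzero measures $\alpha_{i,b}$ and $\beta_{i,b}$ are piecewise affine. They have polynomially many pieces, with rational coefficients and breakpoints obtained by sorting the endpoints. So (1) evaluates the objective $\Phi$ exactly in polynomial time.

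We use the following form of the ellipsoid method (Grötschel et al., 1988, §4.3). Let a convex body $K$ be given by a membership oracle, together with an inscribed ball of radius $R_0$ and a containing ball of radius $R_1$. For $\delta>0$, one can find a point within $\delta$ of $K$ at which a given linear function exceeds by at most $\delta$ its value at every point lying $\delta$-deep in $K$. The time is polynomial in the dimension and the binary length of these data.

Contracting this point toward the center of the inscribed ball by the factor $1-\delta/R_0$ makes it exactly feasible. The same contraction makes a true minimizer $\delta$-deep. Thus a coordinate function can be minimized over $K$, with exact feasibility, to additive error $O(\delta R_1/R_0)$.

To construct $K$, delete the variables involving a box of zero mass at a labeled vertex. Taking $p_v$ uniform at unlabeled vertices and $\gamma_e=p_v\otimes p_w$ gives a feasible point $\xi_0$ whose remaining entries are all at least $2^{-\mathrm{poly}}$. Eliminate the equality constraints by Gaussian elimination. In the free coordinates, the feasible polytope $\mathcal P$ lies in the unit cube and contains a ball of radius $2^{-\mathrm{poly}}$ about $\xi_0$.

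Let $A$ be the largest absolute value of an endpoint of a side of a box. Then $0\le\Phi\le B:=4kA^2\sum_e\omega_e$. The body

$$K=\{(\xi,\tau):\ \xi\in\mathcal P,\ \ \Phi(\xi)\le\tau\le B+2\}$$

is convex and has an exact polynomial-time membership test. It contains a ball of radius $2^{-\mathrm{poly}}$ about $(\xi_0,B+1)$, and it lies in a ball of radius $2^{\mathrm{poly}}$. Minimizing $\tau$ with $\delta=2^{-\mathrm{poly}}$ therefore produces the required feasible point.

Lastly, rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980). So Proposition 5 evaluates $T$ as claimed, and Theorem 1 is proved. □

## 6. Lower Bounds

Neither the running time nor the number of bins can be polynomial in $N$, $d$, and $1/\varepsilon$ together.

**Running time.** Altschuler & Boix-Adserà (2022, Theorem 1.2) consider the optimal value of the barycenter problem with uniform weights. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this value cannot be computed to additive error $\delta$ in time polynomial in the input length and $1/\delta$, even for atoms in $\{0,1\}^d$. These instances are stars with $\mathcal E^*\le d$. Taking $\varepsilon=\delta/d$ rules out a fully polynomial scheme for propagation under the same assumption.

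**Number of bins.** Here the bound is unconditional, and it allows bins of any shape.

**Proposition 7.** *Let $\varepsilon\le1/4$, $t=\lfloor1/(4\varepsilon)\rfloor$, and $N\ge t$. If $Y$ is the standard basis of $\mathbb R^N$, then every family of bins with the approximation property in Theorem 1(a) has at least $N^{t/2}/(2t)^t$ members.*

*Proof.* For a $t$-element set $A\subseteq Y$ with centroid $c_A$, consider the star with unit weights and leaf labels $\delta_y$, $y\in A$. Placing $\nu$ at the center gives energy

$$(t-1)+t\int|x-c_A|^2\,d\nu(x).$$

A $(1+\varepsilon)$-approximate mixture therefore contains a bin for which this integral is at most $\varepsilon$. The mean of that bin lies within $\sqrt\varepsilon$ of $c_A$. We say that the bin *serves* $A$.

If one bin serves both $A$ and $A'$, then

$$2|A'\setminus A|/t^2=|c_A-c_{A'}|^2\le4\varepsilon,$$

so $|A'\setminus A|\le t/2$. Each bin thus serves at most $2^tN^{t/2}$ of the $\binom Nt\ge(N/t)^t$ sets. □

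## 7. Conclusion

Inverse CDFs make Wasserstein propagation tractable well beyond the line. Applied one coordinate at a time to histograms of overlapping boxes, they yield a polynomial-time approximation scheme on all graphs and in all dimensions.

The result is a complexity guarantee, and its exponent is large. The exact linear solve of Solomon et al. (2014) remains preferable for $d=1$, and on stars the scheme of Wang & Xie (2025) has the smaller exponent $O(1/\varepsilon)$. The best exponent of $N$ in Theorem 1(a) lies between orders $\varepsilon^{-1}$ and $\varepsilon^{-2}\log(1/\varepsilon)$, and we leave this gap open. We also do not know whether the running time can be made nearly linear in $|E|$.
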